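# How Much Coverage Can Simulated Preferences Replace? Minimax Label Complexity for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline learner with no reward signal can ask an expert to compare trajectories, taken either from its dataset or from a learned model. Pace et al. (2025) state that simulated queries remove the reward concentrability coefficient from the number of labels needed. We show that this statement fails in general, and we determine how much of the coefficient can be removed. Consider horizon $H$, squared concentrability $\chi\ge H$, and a convex reward class whose entropy $h$ at accuracy $\epsilon$ grows like $\epsilon^{-p}$ with $p<1$. For small $\epsilon$, the minimax number of labels is $\tilde\Theta(\chi h/\epsilon^2)$ with dataset queries and $\tilde\Theta(H^{1-p}\chi^ph/\epsilon^2)$ with simulated queries. We give matching bounds for all other values of $H$ and $\chi$ as well. With no reward coverage at all, our reward error after $N_p$ labels decays as $N_p^{-(1-p)/(2-p)}$, faster than the previously claimed $N_p^{-(1-p)/2}$. All queries are submitted in one batch.

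## 1 Introduction

Offline reinforcement learning is used when interaction with the environment is unsafe or expensive. Rewards are often hard to specify in the same applications, and must be inferred from an expert's comparisons. The learner then has to decide which trajectories are worth showing to the expert.

If it labels random trajectories from the dataset, it pays for the mismatch between the data and the target policy through a concentrability coefficient (Zhan et al., 2024). Pace et al. (2025) propose Sim-OPRL, which labels rollouts of a learned model instead. Their main result, Theorem 6.1 of that paper, bounds suboptimality by a transition term plus

$$O\Big(\kappa\sqrt{\log(\mathcal N_R(1/N_p)/\delta)/N_p}\Big).\tag{1}$$

Here $N_p$ is the number of labels, $\mathcal N_R$ is the bracketing number of the reward class, and $\kappa$ measures the flatness of the link function. No reward concentrability appears in (1).

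No algorithm achieves (1) for all reward classes (Proposition 6.3). We therefore ask: *what is the best dependence on coverage that simulated queries allow?*

Our contributions are as follows. (1) Section 5 shows that any rule for selecting dataset trajectories pays the **full coefficient $\chi$**. (2) Section 6 gives a design for convex reward classes that **reduces $\chi$ to $H^{1-p}\chi^p$**, where $p$ is the entropy exponent. It improves the exponent of $N_p$ in (1) even when $\chi=\infty$. (3) We prove a **matching lower bound for every horizon and coverage level**, valid against adaptive learners. (4) We show that the gain disappears without convexity, and also when $p\ge1$.

## 2 Related Work

**Offline RL.** We handle the dynamics by maximum likelihood and pessimism, following Uehara and Sun (2022). Our transition term has the same order as that of Pace et al. Wang et al. (2024) obtain horizon-free transition bounds under a different coverage coefficient.

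**Preference-based RL.** Guarantees for adaptive queries typically multiply the entropy of the reward class by its eluder dimension (Chen et al., 2022). For dueling bandits, Zhang et al. (2026) localize the eluder dimension and remove $\kappa$ from the leading term. We do not try to remove $\kappa$.

**Offline Preference-based RL.** Zhan et al. (2024) and Ren and Xie (2026) analyze passively collected labels. Shin et al. (2023) select queries within the dataset. Yang et al. (2026) analyze a policy-based query rule, with a preference error governed by eluder dimension times entropy. That product is at least of order $h^2$ on the problems in Theorem 5.1(b), while our bound is linear in $h$ for fixed $H$ and $\chi$.

| Result | Queries | Labels $\times\,\epsilon^2$, omitting $\kappa$ and logarithms |
|---|---|---|
| Zhan et al. (2024) | passive | $\chi\times$ entropy |
| Chen et al. (2022), Yang et al. (2026) | adaptive | eluder dimension $\times$ entropy |
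| Pace et al. (2025) | simulated | entropy (false in general) |
| Theorem 5.1 | selected from the dataset | $\chi h$, tight |
| **Theorems 6.1 and 6.2** | simulated | $Q\le H^{1-p}\chi^ph$, with $Q$ tight |

**Convexity and experimental design.** It is known that convexity lets entropy control the choice of query points. Ullrich (2025) bounds noiseless sampling numbers of convex classes by entropy numbers. Hu et al. (2025) bound the eluder dimension of convex classes with polylogarithmic entropy, and show that entropy alone is insufficient without convexity. Non-adaptive designs for linear classes go back to Kiefer and Wolfowitz (1960); see Zanette et al. (2021) for the contextual case. Our subject is the trade-off between entropy, horizon and offline coverage.

## 3 Problem Formulation

### 3.1 Preliminaries

**Markov Decision Process.** The environment has a measurable state space, a finite action set $\mathcal A$, an initial state $s_0$, a transition density $T$ and a bounded reward $R$. A trajectory is $\tau=(s_0,a_0,\dots,s_H,a_H)$, and $R(\tau)=\sum_tR(s_t,a_t)$. A policy $\pi$ in a class $\Pi$ induces a trajectory law $d^\pi_T$, with expectation $\mathbb E_\pi$ and value $V^\pi=\mathbb E_\pi R(\tau)$.

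**Preferences.** A query $(\tau,\tau')$ returns an independent bit with mean $\sigma(R(\tau)-R(\tau'))$. The link $\sigma$ is known, increasing and differentiable. Returns lie in $[0,B]$, and $\kappa=\sup_{|r|\le B}1/\sigma'(r)$ is finite. The mean value theorem gives $\kappa\ge2B$.

### 3.2 Offline Preference Elicitation

The learner receives $n\ge2$ independent unlabeled trajectories from an unknown Markov policy $\pi_\beta$. They contain $N_o=Hn$ transitions. We write $\mathbb E_\beta$, $\mathrm{Var}_\beta$ and $\|\cdot\|_\beta$ for the mean, variance and $L^2$ norm under this policy.

**Function classes.** The learner knows classes $\mathcal F_T$ and $\mathcal F_R$. It may query any trajectory that has positive likelihood under some model in $\mathcal F_T$, and "trajectory" always means such a trajectory.

Let $\mathcal N_R(\eta)$ be the least number of brackets $[l,u]$ with $\sup_\tau(u-l)(\tau)\le\eta$ that cover $\mathcal F_R$. Define $\mathcal N_T(\eta)$ likewise, with width $\sup_{s,a}\|(u-l)(\cdot|s,a)\|_1$.

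**Assumption 3.1 (Realizability and boundedness).** We have $T\in\mathcal F_T$ and $R\in\mathcal F_R$. Every $\tilde R\in\mathcal F_R$ has returns in $[0,B]$.

**Assumption 3.2 (Convexity and entropy).** The class $\mathcal F_R$ is convex. For some $d\ge1$ and $p\in(0,1)$,
$$\log\mathcal N_R(\eta)\le d(B/\eta)^p\qquad\text{for all }\eta>0.\tag{2}$$

**Definition 3.1 (Concentrability).** With the convention $0/0=0$, let
$$C_T(\pi)=\sup_{\tilde T\in\mathcal F_T}\frac{\frac1H\sum_{t<H}\mathbb E_\pi\|(T-\tilde T)(\cdot|s_t,a_t)\|_1}{\big(\frac1{N_o}\sum_{i\le N_o}\|(T-\tilde T)(\cdot|s_i,a_i)\|_1^2\big)^{1/2}},\qquad \chi(\pi)=\sup_{g\in\mathcal F_R-\mathcal F_R}\frac{(\mathbb E_\pi g-\mathbb E_\beta g)^2}{\mathrm{Var}_\beta\,g}.$$

The first coefficient is the one used by Pace et al. Up to a factor of two, the second is the square of the reward coefficient of Zhan et al., maximized over the true reward.

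**Notation.** For a target $\epsilon\in(0,B]$, put $h=d(B/\epsilon)^p$. The constants $c,C$ are universal, and $c_p,C_p$ depend only on $p$. The symbol $\tilde O$ hides a factor
$$C_p\log^{c_p}(2d\kappa/\epsilon)\,\log(2|\mathcal A|)\,\log(2/\delta),$$
whose constants are bounded uniformly over $p\le1/2$.

**Lower bounds.** All our hard problems have $B=1$, the logistic link, $\mathcal F_T=\{T\}$, unrestricted $\Pi$, and $\epsilon\le1/16$. A problem *needs $N$ labels* if no learner with a smaller budget is $\epsilon$-optimal with probability $19/20$ for every $R\in\mathcal F_R$. The learner may be adaptive and randomized, know $\pi_\beta$, and have unlimited offline data.

## 4 Offline Preference-based RL with Preference Elicitation

Both elicitation strategies use the following procedure.

**Model Learning.** Let $\beta_T=\log(4e\mathcal N_T(1/N_o)/\delta)$. Let $\mathcal T$ contain the models whose total log-likelihood is within $\beta_T$ of the supremum. Pick $\hat T\in\mathcal T$, write $\hat{\mathbb E}_\pi$ for expectation under $d^\pi_{\hat T}$, and set
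$$u_T(\pi)=B\sup_{\tilde T\in\mathcal T}\mathrm{TV}(d^\pi_{\tilde T},d^\pi_{\hat T}).$$

**Preference Elicitation.** Every query compares a trajectory with the first offline trajectory $\tau_0$. Define
$$f_{\tilde R}(\tau)=\frac{\tilde R(\tau)-\tilde R(\tau_0)}{2B},\qquad G=\{f_{R_1}-f_{R_2}:R_1,R_2\in\mathcal F_R\}.$$
The labels are used to form a confidence set $\mathcal R\subseteq\mathcal F_R$.

**Pessimistic Policy Optimization.** Output a policy $\hat\pi\in\Pi$ that maximizes, to within $\epsilon/40$,
$$\underline V^\pi=2B\inf_{\tilde R\in\mathcal R}\hat{\mathbb E}_\pi f_{\tilde R}-u_T(\pi).$$
If $\mathcal R$ is empty, output any policy.

Given an input $\chi\in[1,\infty]$, our guarantees take the following form. With probability at least $1-\delta$,
$$V^\pi-V^{\hat\pi}\le\underbrace{\epsilon_T(\pi)+\epsilon_U}_{\text{offline data}}+\underbrace{\epsilon}_{\text{labels}}\qquad\text{for all }\pi\in\Pi\text{ with }\chi(\pi)\le\chi,\tag{3}$$
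where
$$\epsilon_T(\pi)=CHB\,C_T(\pi)\sqrt{\frac{\beta_T}{N_o}},\qquad \epsilon_U=\begin{cases}CB\sqrt\chi\,\Big[(d/n)^{\frac1{2+p}}+\sqrt{\log(4/\delta)/n}\Big]&\text{if }\chi<\infty,\\[2pt]0&\text{if }\chi=\infty.\end{cases}$$
The term $\epsilon_U$ involves only unlabeled data. It accounts for knowing $\pi_\beta$ only through samples.

## 5 Preference Elicitation from Offline Trajectories

We first restrict queries to trajectories in the dataset. This covers both uniform and uncertainty sampling in Shin et al. (2023).

### 5.1 Theoretical Guarantees

**Theorem 5.1.** Let $1\le\chi<\infty$.

(a) Under Assumptions 3.1 and 3.2, guarantee (3) is achievable with $\tilde O(\kappa^2\chi h\log^3(2\chi)/\epsilon^2)$ labels on dataset trajectories.

(b) If $h\ge16/p$, there is a problem satisfying these assumptions, with $H=1$, four actions and $\sup_\pi\chi(\pi)\le\chi$, that needs $c\,p\,\chi h/\epsilon^2$ labels when only dataset trajectories may be queried.

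The proofs are in Appendices A.4 and A.5.

## 6 Preference Elicitation from Simulated Trajectories

The label complexity with simulated queries is governed by
$$Q(h,H,\chi)=\max_{1\le M\le h}M\min\{\chi,D(M)\},\qquad D(M)=\min\{M,H\}\Big(\frac hM\Big)^{\frac1{1-p}}.\tag{4}$$
The function $D$ is non-increasing.

Our design removes the entropy of the reward class in layers. Halving a residual entropy $M$ costs about $MD(M)/\epsilon^2$ simulated queries. Resolving the entire residual with dataset queries costs about $M\chi/\epsilon^2$. The design switches to dataset queries when they become cheaper.

**Algorithm 1 (Layered elicitation).** Let $J$ be the least positive integer with $2^J\ge160hJ$, and set
$$\eta=\frac{\epsilon}{80BJ},\qquad m_j=2^{J-j},\qquad M_j=\min\{m_j,h\}.$$
Let $j_*$ be the largest $j\in\{1,\dots,J\}$ with $D(M_j)\le\chi$, or $0$ if there is none.

1. **Representatives.** Among the trajectories possible under $\hat T$, choose a finite set $X$ and a map $\tau\mapsto[\tau]\in X$ such that $|g(\tau)-g([\tau])|\le3\eta$ for all $g\in G$. For $u\in\mathbb R^X$, put $\|u\|_\Pi=\sup_{\pi}\hat{\mathbb E}_\pi|u([\tau])|$. The operators below act on restrictions to $X$.

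2. **Layers.** Using Lemma A.4, choose linear operators $L_0=0,L_1,\dots,L_J$ such that $(I-L_j)G$ is covered by at most $e^{m_j}$ sup-norm balls of radius $\eta$, and $\|(I-L_J)g\|_\infty\le\eta$ on $G$. Put $\Delta_j=L_j-L_{j-1}$.

3. **Test seminorms.** If $m_j>H$, let $\|\cdot\|_{(j)}=\|\cdot\|_\Pi$. Otherwise, cover $\Delta_jG$ by at most $e^{3m_j}$ balls of radius $2\eta$. For each center, select a coordinate of largest absolute value. Let $\|u\|_{(j)}$ be the maximum of $|u|$ over the selected coordinates.

4. **Dataset tests, only if $j_*<J$.** Let $c_i$ be the centers of the cover of $(I-L_{j_*})G$, and define the convex cells
$$G_i=\{g\in G:\ \|L_{j_*}g\|_\Pi\le8J\eta,\ \ \|(I-L_{j_*})g-c_i\|_\infty\le\eta\}.$$
Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product over the offline trajectories other than the first. Call a nonempty cell *far* if $\|g\|_n>5\eta/\sqrt\chi$ throughout it. For each far cell, choose $w_i$ with $\|w_i\|_n=1$ such that $\psi_i(g):=\sqrt\chi\langle w_i,g\rangle_n\ge5\eta$ on $G_i$.

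5. **Labels.** Using Lemma A.5, obtain estimates $\hat\Delta_j$ of $\Delta_jf_R$ for $j\le j_*$, and $\hat\psi_i$ of $\psi_i(f_R)$. Return
$$\mathcal R=\Big\{\tilde R\in\mathcal F_R:\ \max_{j\le j_*}\|\Delta_jf_{\tilde R}-\hat\Delta_j\|_{(j)}\le2\eta,\ \ \max_i|\psi_i(f_{\tilde R})-\hat\psi_i|\le2\eta\Big\}.$$

No query depends on an earlier label.

### 6.1 Theoretical Guarantees

**Theorem 6.1 (Main result).** Suppose Assumptions 3.1 and 3.2 hold. For every $\epsilon\in(0,B]$, $\delta\in(0,1)$ and $\chi\in[1,\infty]$, Algorithm 1 achieves guarantee (3) with one batch of
$$N_p=\tilde O\Big(\frac{\kappa^2\,Q(h,H,\chi)}{\epsilon^2}\Big)$$
labels. For the logistic link, $\kappa^2$ can be replaced by $\kappa$.

**Theorem 6.2 (Matching lower bound).** Let $p\in(0,1)$, $H\ge1$, $\chi\in[1,\infty]$ and $h\ge32/(p(1-p))$. There is a problem satisfying Assumptions 3.1 and 3.2, with $\sup_\pi\chi(\pi)\le\chi$ and $|\mathcal A|\le2h^{1/(1-p)}$, that needs $c_pQ(h,H,\chi)/\epsilon^2$ labels.

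Neither part of Assumption 3.2 can be dropped.

**Proposition 6.3.** Let $p>0$, let $K\ge2$ be an integer, and suppose $h\ge16^p\log(K+1)$. There is a problem with $H=1$, $\sup_\pi\chi(\pi)\le K$ and a finite reward class satisfying (2) that needs $c_pKh/(\epsilon^2\log K)$ labels. If $p\ge1$, the class can instead be taken convex. Moreover, no algorithm achieves the reward term (1) for all finite classes.

The next result uses the density ratio $C_{sa}(\pi)=\max_t\sup_{s,a}d_t^\pi(s,a)/d_t^{\pi_\beta}(s,a)$, where $d_t^\pi$ is the law of $(s_t,a_t)$.

**Corollary 6.4.** Under Assumptions 3.1 and 3.2, $\tilde O(\kappa^2HK^ph/\epsilon^2)$ labels give the bound in (3), with $\chi=(H+1)K$, for all $\pi$ with $C_{sa}(\pi)\le K$. Conversely, if $K\ge2$ is an integer and $h\ge16HK^{1-p}/(p(1-p))$, some such problem with $\sup_\pi C_{sa}(\pi)\le K$ needs $c_pHK^ph/\epsilon^2$ labels.

The proofs are in Appendices A.4 to A.6.

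### 6.2 Discussion

**Offline vs. simulated trajectories.** Since $\min\{a,b\}\le a^pb^{1-p}$, definition (4) gives
$$Q\le H^{1-p}\chi^ph.$$
Equality holds when $\chi\ge H$ and $h\ge H^p\chi^{1-p}$, by taking $M=h(H/\chi)^{1-p}$. In this regime, simulation saves a factor $(\chi/H)^{1-p}$ over the best dataset strategy, up to logarithms.

**Comparison with (1).** Take $B=1$. Under (2), the claimed bound (1) decays as $N_p^{-(1-p)/2}$. Definition (4) also gives $Q\le(hH^{(1-2p)_+})^{1/(1-p)}$. Solving Theorem 6.1 for $\epsilon$ yields, up to logarithms,
$$\epsilon\lesssim\big(dH^{(1-2p)_+}\big)^{\frac1{2-p}}\Big(\frac{\kappa^2}{N_p}\Big)^{\frac{1-p}{2-p}}\quad(\chi=\infty),\qquad\quad\epsilon\lesssim\Big(\frac{\kappa^2dH^{1-p}\chi^p}{N_p}\Big)^{\frac1{2+p}}\quad(\chi<\infty).$$
Both exponents exceed $(1-p)/2$ for every $p\in(0,1)$. The first bound requires no reward coverage and has $\epsilon_U=0$.

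**Parametric classes.** Suppose a convex class has $\log\mathcal N_R(\eta)\le d_0\log(eB/\eta)$ for $\eta\le B$, with $d_0\ge1$. Then (2) holds with $d=d_0/p$ for every $p\in(0,1)$. Taking $1/p=2+\log(d_0B/\epsilon)$ gives
$$N_p=\tilde O\big(\kappa^2d_0\min\{H,\chi,d_0\}/\epsilon^2\big).$$
For such classes, (1) becomes achievable after multiplication by $\sqrt H$ and logarithms.

## 7 Conclusion

For convex reward classes, the entropy exponent determines how much coverage simulated queries can replace. One batch of queries attains the minimax label complexity in $\epsilon$, entropy, horizon and concentrability, up to logarithms.

These results are statistical. Algorithm 1 uses covers and a non-convex optimization, and we give no efficient implementation or experiments. We do not claim that the dependence on $\kappa$, or the offline terms $\epsilon_T$ and $\epsilon_U$, is optimal.

## References

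- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- X. Chen, H. Zhong, Z. Yang, Z. Wang, L. Wang. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *ICML*, 2022.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- H. Hu, D. Simchi-Levi, N. Azizan. Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101, 2025.
- Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*, 2025.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
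- D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 1979.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- B. van Opheusden, L. Acerbi, W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Comput. Biol.*, 2020.
- A. Pace, B. Schölkopf, G. Rätsch, G. Ramponi. Preference elicitation for offline reinforcement learning. *ICLR*, 2025. arXiv:2406.18450.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
- X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- D. Shin, A. Dragan, D. Brown. Benchmarks and algorithms for offline preference-based reward learning. *TMLR*, 2023.
- N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.
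- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
- M. Ullrich. Sampling and entropy numbers in the uniform norm. arXiv:2507.20770, 2025.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- Y. Yang et al. OPRIDE: Offline preference-based reinforcement learning via in-dataset exploration. arXiv:2604.02349, 2026.
- A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.
- W. Zhan, M. Uehara, N. Kallus, J. Lee, W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.
- C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

## A Theoretical Details

Appendix A.1 treats the dynamics, A.2 constructs the layers, and A.3 estimates them from preferences. Appendix A.4 proves the upper bounds, A.5 the lower bounds, and A.6 the corollary.

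Write $\mathrm{cov}(G,\rho)$ for the least number of closed sup-norm balls of radius $\rho$ that cover $G$. The class $G$ of Section 4 is convex, symmetric and bounded by $1$. Taking midpoints of brackets gives
$$\log\mathrm{cov}(G,\rho)\le2d\rho^{-p}\qquad\text{for all }\rho>0.\tag{5}$$

### A.1 Maximum Likelihood and Pessimism

**Lemma A.1.** With probability at least $1-\delta/2$, we have $T\in\mathcal T$ and $6u_T(\pi)\le\epsilon_T(\pi)$ for all $\pi$.

*Proof.* The argument is standard (Liu et al., 2022). Let $u$ range over the upper functions of a minimal $1/N_o$-bracketing. Let $r_i=(u/T)(s_i'|s_i,a_i)$ and $A_i=\int\sqrt{uT}(\cdot|s_i,a_i)$. Successive conditioning gives
$$\mathbb E\prod_ir_i\le e,\qquad\mathbb E\prod_i\sqrt{r_i}\,e^{1-A_i}\le1,$$
where the second bound uses $Ae^{1-A}\le1$. By Markov's inequality and a union bound, with probability $1-\delta/2$ every $u$ satisfies
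$$\sum_i\log r_i\le\beta_T,\qquad\sum_i(1-A_i)\le\beta_T-\tfrac12\sum_i\log r_i.$$
The first inequality gives $T\in\mathcal T$.

If $u$ is the upper bracket of $\tilde T\in\mathcal T$, then $\sum_i\log r_i\ge-\beta_T$. Hence $\sum_i\int(\sqrt u-\sqrt T)^2\le3\beta_T+1$. Cauchy–Schwarz gives $\|u-T\|_1^2\le6\int(\sqrt u-\sqrt T)^2$, so
$$\sum_i\|(T-\tilde T)(\cdot|s_i,a_i)\|_1^2\le50\beta_T.$$
Stepwise coupling gives $\mathrm{TV}(d_T^\pi,d_{\tilde T}^\pi)\le\frac12\sum_{t<H}\mathbb E_\pi\|(T-\tilde T)(\cdot|s_t,a_t)\|_1$. By the triangle inequality, $u_T(\pi)\le BHC_T(\pi)\sqrt{50\beta_T/N_o}$. ∎

**Lemma A.2.** If $T\in\mathcal T$ and $R\in\mathcal R$, then for every $\pi\in\Pi$,
$$V^\pi-V^{\hat\pi}\le2u_T(\pi)+2B\sup_{\tilde R\in\mathcal R}|\hat{\mathbb E}_\pi(f_{\tilde R}-f_R)|+\epsilon/40.$$

*Proof.* Every policy satisfies $|V^\pi-R(\tau_0)-2B\hat{\mathbb E}_\pi f_R|\le u_T(\pi)$. Applying this to $\hat\pi$ gives $V^{\hat\pi}-R(\tau_0)\ge\underline V^{\hat\pi}\ge\underline V^\pi-\epsilon/40$. Applying it to $\pi$ and subtracting proves the claim. ∎

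### A.2 Query Designs from Entropy

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^q$ and $\gamma$ a standard Gaussian vector. Write $U^\circ$ for the polar of $U$, and put
$$w(U)=\Big(\mathbb E\sup_{u\in U}\langle\gamma,u\rangle^2\Big)^{1/2}.$$
Note that $w(U)\le1$ implies $U\subseteq\mathbb B$. We use three classical results.

**(F1) Sudakov's inequality and its dual** (Ledoux and Talagrand, 1991, §3.3). Let $m>0$. A bounded set $U$ is covered by at most $e^m$ Euclidean balls of radius $C\,\mathbb E\sup_{u\in U}\langle\gamma,u\rangle/\sqrt m$. For any seminorm, $\mathbb B$ is covered by at most $e^m$ seminorm balls of radius $C\,\mathbb E\|\gamma\|/\sqrt m$.

**(F2) Pisier's $K$-convexity bound** (Pisier, 1989, Chapter 2). Suppose the unit ball $P$ of a norm satisfies $\mathbb B\subseteq P\subseteq\Gamma\mathbb B$, with $\Gamma\ge2$. If $F(\gamma)\in P$ and $E=\mathbb E[F(\gamma)\gamma^\top]$, then $(\mathbb E\|E\gamma\|_P^2)^{1/2}\le C\log\Gamma$.

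**(F3) The 2-summing norm** (Tomczak-Jaegermann, 1989, §9). Let $V\subseteq\mathbb R^X$ carry the sup norm, with $X$ finite. The 2-summing norm on operators $V\to V$ is self-dual:
$$\|S\|_{\pi_2}=\sup\{\mathrm{tr}(SL):\|L\|_{\pi_2}\le1\}.$$
By Pietsch's theorem, each $S$ admits a probability $\mu$ on $X$ with $\|Sv\|_\infty\le\|S\|_{\pi_2}\|v\|_{L^2(\mu)}$ for all $v$.

Pietsch's theorem also bounds the complex eigenvalues $z_i$ of $S$. The induced operator on the image of $V$ in $L^2(\mu)$ has the same nonzero eigenvalues, and its Hilbert–Schmidt norm is at most $\|S\|_{\pi_2}$. Hence $\sum_i|z_i|^2\le\|S\|_{\pi_2}^2$.

The next lemma adapts the extremal-position method of Lewis (1979). It positions the function class and the evaluation functionals simultaneously, and its bound does not depend on $|X|$.

**Lemma A.3 (Factorization).** Let $X$ be finite, and let $G\subseteq[-1,1]^X$ be convex, symmetric and satisfy (5). For every $\theta>0$, there are coordinates on $V=\mathrm{span}\,G\cong\mathbb R^q$ in which $\overline G=\Lambda U_1$ and the sup-norm unit ball is $U_2^\circ$. Here $U_1,U_2$ are symmetric convex bodies with $w(U_1),w(U_2)\le1$, and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_q>0)$ satisfies
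$$Z:=\sum_i\log_+(\lambda_i/\theta)\le Z(\theta):=C_p(d\theta^{-p})^{\frac1{1-p}}\log^{c_p}(3+d+1/\theta).$$

*Proof.* We may assume $q\ge1$.

**Step 1: choice of coordinates.** Start from any coordinates on $V$, and let $\Phi$ be the symmetric convex hull of the evaluation functionals. For invertible matrices $A_1,A_2$, put
$$U_1=A_1\overline G,\qquad U_2=A_2\Phi,\qquad\Sigma=A_2^{-\top}A_1^{-1}.$$
In the coordinates $g\mapsto A_2^{-\top}g$, the class is $\Sigma U_1$ and the unit ball is $U_2^\circ$. Subject to $w(U_1),w(U_2)\le1$, minimize
$$\Psi(\Sigma)=\tfrac12\sum_i\log_+^2(s_i(\Sigma)/\theta),$$
where $s_i$ denotes singular values.

The feasible matrices are bounded. Since $\Sigma^{-1}=A_1A_2^\top$, we have $\Psi\to\infty$ as either matrix becomes singular. A minimizer therefore exists. By rotation invariance, we may take $\Sigma=\Lambda$ diagonal.

If $Z=0$, we are done. Otherwise put $W_i=\log_+(\lambda_i/\theta)/Z$ and $W=\mathrm{diag}(W_i)$. The $W_i$ are non-increasing and sum to one.

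**Step 2: optimality condition.** The function $\Psi$ is the trace of a $C^1$ function of $\Sigma^\top\Sigma$. Its derivative at $\Lambda$ in direction $\dot\Sigma$ is $Z\sum_iW_i\dot\Sigma_{ii}/\lambda_i$.

Fix $r\in\{1,2\}$ and a matrix $E$. For small $t>0$, replacing $A_r$ by $(I+tE)A_r/(1+t\,w(EU_r))$ preserves feasibility. It gives $\dot\Sigma_{ii}=\lambda_i(w(EU_r)-E_{ii})$. Minimality implies
$$\mathrm{tr}(WE)\le w(EU_r).\tag{6}$$

For $\Gamma\ge2$, let $P_r=U_r^\circ\cap\Gamma\mathbb B$, which contains $\mathbb B$. Let $F(\gamma)$ be a measurable maximizer of $\langle W\gamma,\cdot\rangle$ over $P_r$, and let $E=\mathbb E[F\gamma^\top]$. By (6) and (F2),
$$\mathbb E\sup_{y\in P_r}\langle W\gamma,y\rangle=\mathrm{tr}(WE^\top)\le w(E^\top U_r)\le(\mathbb E\|E\gamma\|_{P_r}^2)^{1/2}\le C\log\Gamma.\tag{7}$$

**Step 3: covering.** We claim that for each $k\in\{1,\dots,q\}$,
$$\log\mathrm{cov}(G,\rho)\le k\quad\Longrightarrow\quad W_k^2\lambda_k\le\frac{C\rho}k\log^2\Big(2+\frac{\lambda_1\sqrt k}\rho\Big).\tag{8}$$
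Take $\Gamma=2+\lambda_1\sqrt k/\rho$ and $t=C\log\Gamma/\sqrt k\ge1/\sqrt k$. Each of the following covers uses at most $e^k$ translates.

- By (7) and the dual Sudakov inequality, $W\mathbb B$ is covered by translates of $tP_1^\circ\subseteq t(U_1+\mathbb B/\Gamma)$.
- The set $\Lambda U_1\subseteq\lambda_1\mathbb B$ splits into pieces of sup-norm diameter at most $2\rho$. It is therefore covered by translates of $2\rho P_2$.
- By (7) and Sudakov's inequality, $WP_2$ is covered by translates of $t\mathbb B$.

Composing these covers, $W\Lambda W\mathbb B$ is covered by at most $e^{3k}$ Euclidean balls of radius $t(2\rho t+\lambda_1/\Gamma)\le3\rho t^2$. Its projection on the first $k$ coordinates contains a ball of radius $W_k^2\lambda_k$. Comparing volumes gives $W_k^2\lambda_k\le3e^3\rho t^2$, which is (8).

**Step 4: bounding $Z$.** Since $\sum_k1/(k\log^2(2k))$ converges, some $k$ satisfies $W_k\ge c/(k\log^2(2k))$. In particular, $\lambda_k>\theta$.

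Apply (8) at index $1$ with $\rho=1$. Since $W_1\ge W_k\ge c/k^2$, we get $\lambda_1\le Ck^4\log^2(2+\lambda_1)$, and hence $\lambda_1\le Ck^8$. With $\ell=\log(3k+1/\theta)$, it follows that
$$Z=\log(\lambda_k/\theta)/W_k\le Ck\ell^3.$$

Now set $\rho=\theta/(C_1k\ell^6)$. If $\log\mathrm{cov}(G,\rho)\le k$, then (8) gives $\lambda_k\le C\theta(1+\log C_1)^2/C_1$. For a large universal $C_1$, this contradicts $\lambda_k>\theta$. Therefore $k<2d\rho^{-p}$, that is,
$$k^{1-p}\le2d\theta^{-p}(C_1\ell^6)^p.$$
Taking logarithms and using $\ell\le\log k+\log(3+1/\theta)$ gives $\ell\le C_p\log(3+d+1/\theta)$. The lemma follows with $c_p=3+6p/(1-p)$. ∎

Say that a linear functional has *weight at most $Z$ under $\mu$* if it equals $f\mapsto\mathbb E_\mu[af]$ for some $a$ with $\mathbb E_\mu a^2\le Z$.

**Lemma A.4 (One layer).** In the setting of Lemma A.3, there are a probability $\mu$ on $X$ and a linear operator $L$ on $\mathbb R^X$ such that each functional $f\mapsto(Lf)(x)$ has weight at most $Z(\theta)$ under $\mu$. Moreover, for a universal $c_0$,
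$$\sup_{g\in G}\|(I-L)g\|_\infty\le c_0\theta,\qquad\log\mathrm{cov}\big((I-L)G,\ c_0\theta/m\big)\le m\quad\text{for all }m\ge1.$$

*Proof.* Work in the coordinates of Lemma A.3. Let $S=\Lambda E$ be any operator, with eigenvalues $|z_1|\ge|z_2|\ge\cdots$. The Weyl and Horn product inequalities give
$$\prod_{i\le k}|z_i|\le\prod_{i\le k}\lambda_is_i(E)\le\theta^ke^Z\prod_{i\le k}s_i(E).$$
For $k>Z$, this implies $|z_k|\le e\theta(\prod_{i\le k}s_i(E))^{1/k}$.

Carleman's inequality states that $\sum_k(\prod_{i\le k}s_i)^{1/k}\le e\sum_is_i$. Use it for the indices $k>Z$, and use Cauchy–Schwarz and (F3) for $k\le Z$. We obtain
$$\mathrm{tr}\,S\le\sqrt Z\,\|S\|_{\pi_2}+e^2\theta\sum_is_i(\Lambda^{-1}S).$$
By (F3), the right side is the support function, under the trace pairing, of the compact convex set
$$\{L+L':\ \|L\|_{\pi_2}\le\sqrt Z,\ \ \|L'\Lambda\|_{\mathrm{op}}\le e^2\theta\}.$$
This set therefore contains the identity. Write $I=L+L'$ accordingly.

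Pietsch's theorem gives $\mu$ with $|(Lv)(x)|\le\sqrt Z\|v\|_{L^2(\mu)}$ on $V$. Represent each of these functionals in $L^2(\mu)$, and use the representation to extend $L$ to $\mathbb R^X$. This proves the weight bound.

Next, $(I-L)G\subseteq L'\Lambda U_1\subseteq e^2\theta\mathbb B\subseteq e^2\theta U_2^\circ$, which is the uniform bound.

Finally, by (F1), $U_1$ is covered by $e^{m/2}$ translates of $(C/\sqrt m)\mathbb B$, and $\mathbb B$ is covered by $e^{m/2}$ translates of $(C/\sqrt m)U_2^\circ$. Composing these covers through $L'\Lambda$ gives the entropy bound. ∎

### A.3 Estimating Linear Functionals from Preferences

**Lemma A.5.** Let $(\psi_i)$ be finitely many functionals of weight at most $Z\ge1$ under a common $\mu$. Let $\|u\|=\sup_{P\in\mathcal P}\mathbb E_{i\sim P}|u_i|$, where each $P\in\mathcal P$ has density at most $e^\ell$ with respect to a fixed probability $\nu$. For $\eta,\delta'\in(0,1)$, put $x=Z\kappa^2/(B\eta)^2\ge4$. Then
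$$Cx\log^3x\,\big(\ell+\log(2/\delta')\big)$$
non-adaptive labels give estimates with $\|\hat\psi-\psi(f_R)\|\le2\eta$, with probability at least $1-\delta'$. For the logistic link, $x\log^3x$ can be replaced by $(x/\kappa)\log^4x$.

*Proof.* We first build a block of queries that estimates each $\psi(f_R)=\mathbb E_\mu[af_R]$ with mean squared error at most $\eta^2/4$. The queries do not depend on $a$.

**General link.** We use multilevel Monte Carlo (Giles, 2008). Given repeated labels for $(z,\tau_0)$, average the first $2^r$ and clip the result to $[\sigma(-B),\sigma(B)]$. Apply $\sigma^{-1}$ and divide by $2B$ to obtain $Y_r$. Put $Y_{-1}=0$. Since $\sigma^{-1}$ is $\kappa$-Lipschitz and $\kappa\ge2B$,
$$\mathbb E[(Y_r-f_R(z))^2\mid z]\le\frac{\kappa^22^{-r}}{16B^2}\qquad\text{for }r\ge-1.$$

For each $r=0,\dots,k$, draw $2^{k-r}$ independent points $z\sim\mu$, query each $2^r$ times, and average $a(z)(Y_r-Y_{r-1})$. Sum these averages over $r$.

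The sum has mean $\mathbb E[aY_k]$. Its squared bias is at most $\eta^2x2^{-k}$, and so is the variance of each level. Take the least $k$ with $(k+2)x2^{-k}\le1/4$. The block then uses $(k+1)2^k\le Cx\log^2x$ labels.

**Logistic link.** We use a fixed-sample version of the harmonic-number estimator of a log-probability (van Opheusden et al., 2020). Query $(z,\tau_0)$ exactly $k=\lceil\kappa\log x\rceil$ times. Let $s$ be the number of wins and $v$ the win probability. Put $Y=(\mathsf H_s-\mathsf H_{k-s})/(2B)$, where
$$\mathsf H_s=\sum_{i\le s}\frac1i=\int_0^1\frac{1-t^s}{1-t}\,dt.$$
The integral gives $\mathbb E\mathsf H_s=\sum_{i\le k}(1-(1-v)^i)/i$. Hence
$$2B\,\mathbb E[Y\mid z]=\sum_{i\le k}\frac{v^i-(1-v)^i}i.$$
The full series equals $\log\frac v{1-v}=2Bf_R(z)$. Since $v(1-v)\ge1/\kappa$, its tail is at most $e^{-k/\kappa}\le1/x$ in absolute value. Also $|Y|\le\mathsf H_k/(2B)$.

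Averaging $a(z)Y$ over $\lceil2Z\mathsf H_k^2/(B\eta)^2\rceil$ draws makes both the variance and the squared bias at most $\eta^2/8$. Here $\kappa=2+2\cosh B$, so $B\le\mathsf H_k\le C\log x$. The block uses at most $C(x/\kappa)\log^3x$ labels.

**Confidence.** Let $b=\ell+\log(\sqrt Z/(\eta\delta'))$. Take the median over the least odd number of independent blocks exceeding $8b$, and clip it to $[-\sqrt Z/2,\sqrt Z/2]$. By the Chebyshev and Hoeffding inequalities, each error $e_i$ satisfies $\Pr(|e_i|>\eta)\le e^{-b}$. Also $|e_i|\le\sqrt Z$. Therefore
$$\|e\|\le\eta+e^\ell\sqrt Z\,\nu\{i:|e_i|>\eta\}.$$
The last term has expectation at most $\eta\delta'$. Markov's inequality finishes the proof. ∎

### A.4 Upper Bounds: Proof of Theorems 6.1 and 5.1(a)

**The algorithm is well defined.** For Step 1, take a finite $\eta$-net $g_1,\dots,g_k$ of $G$. Partition the trajectories possible under $\hat T$ according to the vector $(\lfloor g_i(\tau)/\eta\rfloor)_i$, and choose one representative from each part.

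For Step 2, (5) gives $\log\mathrm{cov}(G,\eta)\le2h(80J)^p\le m_0$, so $L_0=0$ qualifies. For $j\ge1$, apply Lemma A.4 with $\theta=\eta m_j/c_0$.

For Step 3, the cover exists because $\Delta_j=(I-L_{j-1})-(I-L_j)$ and $m_{j-1}+m_j=3m_j$. In both cases of that step,
$$\|\Delta_jg\|_\Pi\le\|\Delta_jg\|_{(j)}+4\eta\qquad\text{for all }g\in G.\tag{9}$$

For Step 4, take $w_i$ in the direction of the point of least empirical norm in the closure of $G_i$. This is the usual test against a convex alternative (cf. Birgé, 1983).

**Number of labels.** Step 5 uses at most $J$ families of functionals. Apply Lemma A.5 to each, with $\delta'=\delta/(4J)$. Then $R\in\mathcal R$ with probability at least $1-\delta/4$, conditionally on the offline data.

Minimality of $J$ gives $2^J\le320hJ$. Hence $J\le C\log(2h)$ and $m_j\le320JM_j$.

Under the equal mixture of the designs for $L_j$ and $L_{j-1}$, the coordinates of $\Delta_j$ have weight at most eight times the larger of the two weight bounds. By Lemma A.4, this is
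$$\tilde O\big((hM_j^{-p})^{\frac1{1-p}}\big)=\tilde O\big(M_j(h/M_j)^{\frac1{1-p}}\big).$$

If $m_j\le H$, Lemma A.5 applies with $\nu$ uniform on the selected coordinates and $\ell=3m_j$. If $m_j>H$, let $\nu$ be the law of $[\tau]$ under the uniformly random policy in $\hat T$. Every policy has density at most $|\mathcal A|^{H+1}$ with respect to it, so we may take $\ell=(H+1)\log|\mathcal A|$.

In both cases, layer $j$ costs $\tilde O(\kappa^2M_jD(M_j)/\epsilon^2)$ labels. For $j\le j_*$, monotonicity gives $D(M_j)\le\chi$, and so $M_jD(M_j)\le Q$.

If $j_*<J$, there are at most $e^{m_{j_*}}$ dataset tests, each of weight $\chi$. In this case $\chi<D(M_{j_*+1})\le h^{1/(1-p)}$. Thus $\chi M_{j_*+1}\le Q$, and $\log\chi$ is absorbed in $\tilde O$. Since $m_{j_*}\le640JM_{j_*+1}$, the tests cost $\tilde O(\kappa^2Q/\epsilon^2)$ labels.

Summing gives the stated budget. For the logistic link, Lemma A.5 saves a factor $\kappa$ in every term.

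**Empirical and population norms.** Condition on $\tau_0$, which fixes $G$. Take a $\rho$-cover of $G$ with measurable centers bounded by $1$, as in (5). The multiplicative Chernoff bound and a union bound show that, with probability $1-\delta/4$, every center $g$ satisfies
$$\|g\|_\beta^2\le2\|g\|_n^2+\frac{8(2d\rho^{-p}+\log(4/\delta))}{n-1}.$$
Choose $\rho=(d/n)^{1/(2+p)}$. Then every $g\in G$ satisfies
$$\|g\|_\beta\le2\|g\|_n+\rho_n,\qquad\rho_n=C\Big[(d/n)^{\frac1{2+p}}+\sqrt{\log(4/\delta)/n}\Big].\tag{10}$$

**Analysis of the reward term.** With probability at least $1-\delta$, the conclusion of Lemma A.1, inequality (10) and $R\in\mathcal R$ all hold. Fix $\tilde R\in\mathcal R$ and put $g=f_{\tilde R}-f_R$.

The definition of $\mathcal R$ gives $\|\Delta_jg\|_{(j)}\le4\eta$ for $j\le j_*$. By (9), $\|L_{j_*}g\|_\Pi\le8J\eta$.

*Case $j_*=J$.* This case includes $\chi=\infty$. Steps 1 and 2 give $|\hat{\mathbb E}_\pi g|\le(8J+4)\eta$ for every $\pi$.

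*Case $j_*<J$.* The function $g$ lies in some cell $G_i$. This cell is not far, since otherwise we would have both $\psi_i(g)\ge5\eta$ and $|\psi_i(g)|\le4\eta$. It therefore contains some $g'$ with $\|g'\|_n\le5\eta/\sqrt\chi$. Step 1 and the definition of the cell give
$$|\hat{\mathbb E}_\pi(g-g')|\le6\eta+16J\eta+2\eta.$$
If $\chi(\pi)\le\chi$, then (10) gives
$$|\mathbb E_\pi g'|\le|\mathbb E_\beta g'|+\sqrt{\chi\,\mathrm{Var}_\beta\,g'}\le\sqrt{2\chi}\,\|g'\|_\beta\le15\eta+\sqrt{2\chi}\,\rho_n.$$
Also $|\hat{\mathbb E}_\pi g'-\mathbb E_\pi g'|\le2u_T(\pi)/B$. Combining the three bounds,
$$|\hat{\mathbb E}_\pi g|\le39J\eta+2u_T(\pi)/B+\sqrt{2\chi}\,\rho_n.$$

In both cases, Lemma A.2 yields
$$V^\pi-V^{\hat\pi}\le6u_T(\pi)+\epsilon_U+78BJ\eta+\epsilon/40\le\epsilon_T(\pi)+\epsilon_U+\epsilon.$$
This proves Theorem 6.1.

For Theorem 5.1(a), run the algorithm with $j_*=0$. It then queries only dataset trajectories, and the analysis of the reward term is unchanged. Lemma A.5 with $Z=\chi$ and $\ell=m_0\le320hJ$ gives the budget. ∎

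### A.5 Lower Bounds

For the logistic link, the KL divergence between labels with logits $r$ and $r'$ is at most $(r-r')^2/8$. We combine this with the chain rule for adaptive queries and Pinsker's inequality. In each construction, the offline data are independent of the reward.

**A product problem.** The following construction adds contexts to the multi-task bandit used by Cohen et al. (2017). Fix integers $S\ge1$, $1\le m\le H$ and $K\ge2$, and put $\zeta=16\epsilon$.

There are $K$ actions, and $\pi_\beta$ is uniform. From $s_0$, the environment draws a uniform context $i\in[S]$. It then visits $(i,1),\dots,(i,H)$ regardless of the actions. For $t\le m$, action $a$ in state $(i,t)$ earns $\zeta u_{it}(a)/m$. All other rewards are zero.

In the *finite class*, each $u_{it}\in\mathbb R^K$ is zero or a standard basis vector. The *convex class* is the convex hull of the finite class.

**Lemma A.6.** For either class, every policy has $\chi(\pi)\le m(K-1)$ and $C_{sa}(\pi)\le K$, and the problem needs $Sm^2K/(1024\epsilon^2)$ labels. With $k=\lfloor\zeta/\eta\rfloor$, the convex class satisfies, for every $p\in(0,1)$,
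$$\log\mathcal N_R(\eta)\le Sm\log\binom{K+k}k\le Sm\min\Big\{k\log(K+1),\ \frac{K^{1-p}k^p}{p(1-p)}\Big\}.\tag{11}$$

*Proof.* **Coverage.** The density ratio bound is immediate. Let $w(\tau)=\sum_{t=1}^m(K\pi(a_t|s_t)-1)$. Under $\pi_\beta$ and given the context, the summands are independent and centered, with variance at most $K-1$. Moreover, $\mathbb E_\pi g-\mathbb E_\beta g=\mathbb E_\beta[wg]$ for every reward difference $g$. Cauchy–Schwarz gives $\chi(\pi)\le m(K-1)$.

**Entropy.** Round each $\zeta u_{it}(a)$ down to a multiple of $\eta$. This gives brackets of width $\eta$ on returns. For each $(i,t)$, the rounded vector is $\eta$ times a nonnegative integer vector with sum at most $k$, and there are $\binom{K+k}k$ of these. This number is at most $(K+1)^k$. For $k\ge1$ we also have
$$\log\binom{K+k}k\le k\log(1+K/k)+K\log(1+k/K).$$
Apply $\log(1+x)\le x^a/a$ to the two terms, with $a=1-p$ and $a=p$ respectively.

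**Labels.** Draw the $u_{it}$ independently. Each is zero with probability $1/2$ and otherwise a uniform basis vector. Consider a learner with budget $N$, and sample actions $\hat a_{it}$ from its output policy. Let $N_i$ count the queried trajectories with context $i$, so that $\sum_iN_i\le2N$.

Fix $(i,t)$ and all the other vectors. Let $P_0$ and $P_a$ be the laws of the experiment when $u_{it}=0$ and $u_{it}=e_a$. The logit of a query differs between them by at most $\zeta/m$, and only if the query contains $((i,t),a)$. Hence
$$\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{\zeta^2\,\mathbb E_0N_i}{8m^2},\qquad\frac1K\sum_aP_a(\hat a_{it}=a)\le\frac1K+\sqrt{\frac{\zeta^2\,\mathbb E_0N_i}{16m^2K}}.$$

Under the prior, $\mathbb E[N_i\mid u_{it}=0]\le2\mathbb EN_i$. Average over the other vectors and over $(i,t)$, using Jensen's inequality. The probability of choosing the rewarded action, given that one exists, is on average at most
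$$\frac12+\sqrt{\frac{\zeta^2N}{4Sm^2K}}.$$
If $N\le Sm^2K/(4\zeta^2)$, this is at most $3/4$, so the expected suboptimality is at least $\zeta/8$. A successful learner has expected suboptimality at most $\epsilon+\zeta/20<\zeta/8$, a contradiction. ∎

By (11), the convex class satisfies Assumption 3.2 whenever
$$SmK^{1-p}\le p(1-p)h/16.\tag{12}$$

**Proof of Theorem 6.2.** Put $a=p(1-p)/32$ and $h'=ah\ge1$. Replacing $M$ by $\max\{1,aM\}$ in (4) shows that
$$Q(h',H,\chi)\ge a^{2+1/(1-p)}Q(h,H,\chi).$$
Let $M$ attain the maximum defining $Q(h',H,\chi)$, and write that maximum as $MD'$. Then $1\le D'\le\chi$. Set
$$\bar m=\min\{M,H,D'\},\qquad\bar K=D'/\bar m,$$
so that $1\le\bar K\le(h'/M)^{1/(1-p)}$.

Use the convex product problem with $m=\lfloor\bar m\rfloor$, $K=\lfloor\bar K\rfloor+1$ and $S=\lfloor M/\bar m\rfloor$. Then $SmK^{1-p}\le2h'$, which is (12). Also $m(K-1)\le D'\le\chi$ and $K\le2h^{1/(1-p)}$. Finally, $Sm^2K\ge MD'/8$, so Lemma A.6 gives the theorem. ∎

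**Proof of Proposition 6.3.** Take $m=H=1$ and $S=\lfloor h/(16^p\log(K+1))\rfloor$. The finite class has $(K+1)^S$ members and fits in a single bracket when $\eta\ge\zeta$. It therefore satisfies (2). For $p\ge1$, the convex class also satisfies (2), by the first bound in the minimum in (11) and $k\le k^p$. Lemma A.6 gives the label bound.

For the last claim, take $S=m=H=1$ and $\epsilon=1/32$. The finite class has $K+1$ members and needs $K$ labels. The dynamics are known, so the transition term vanishes, and (1) would make $O(\log K)$ labels sufficient. This is a contradiction for large $K$. ∎

The gap in the argument of Pace et al. is in its analysis of the reward term. The error on pairs already labeled is used to bound the uncertainty on new exploratory rollouts. Under adaptive querying, these two distributions can differ.

**Proof of Theorem 5.1(b).** Let $H=1$, and let the first transition draw a uniform context among $S=\lfloor ph/16\rfloor$. The four actions have features $\phi(a)=\pm1,\pm\chi^{-1/2}$, and $\pi_\beta$ is uniform on the last two. With $\zeta=8\epsilon$, action $a$ in context $i$ has return
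$$\tfrac12+\zeta v_i\phi(a),\qquad v\in[-1,1]^S.$$
This class is convex. A grid on $v$ gives $\log\mathcal N_R(\eta)\le S\log(1+2\zeta/\eta)\le d\eta^{-p}$. Cauchy–Schwarz gives $\chi(\pi)\le\chi$.

Draw $v$ uniformly from $\{\pm1\}^S$. Flipping $v_i$ changes the logit of a dataset query by at most $4\zeta/\sqrt\chi$, and only if the query involves context $i$. With $N_i$ as before, the KL divergence between the two experiments is at most $2\zeta^2\mathbb EN_i/\chi$. Their total variation distance, averaged over $i$ and $v$, is therefore at most $\sqrt{2\zeta^2N/(S\chi)}$.

If $N\le S\chi/(8\zeta^2)$, this average is at most $1/2$. The output action then has the wrong sign with average probability at least $1/4$, so the expected suboptimality is at least $\zeta/4$. A successful learner has expected suboptimality at most $\epsilon+2\zeta/20<\zeta/4$, a contradiction. ∎

### A.6 State-Action Coverage: Proof of Corollary 6.4

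We use a change of trajectory measure in the spirit of Jia et al. (2025). Let $g$ be a reward difference, and let $A_t$ be its advantage function under $\pi_\beta$. Since $\pi_\beta$ is Markov, the variables $A_t(s_t,a_t)$ are among the increments of the Doob martingale of $g(\tau)$. Hence $\sum_t\mathbb E_\beta A_t^2\le\mathrm{Var}_\beta\,g$.

The performance difference identity and Cauchy–Schwarz give
$$|\mathbb E_\pi g-\mathbb E_\beta g|=\Big|\sum_{t=0}^H\mathbb E_\pi A_t\Big|\le\sum_{t=0}^H\sqrt{C_{sa}(\pi)\,\mathbb E_\beta A_t^2}\le\sqrt{(H+1)C_{sa}(\pi)\,\mathrm{Var}_\beta\,g}.$$
Thus $\chi(\pi)\le(H+1)C_{sa}(\pi)$. The upper bound follows from Theorem 6.1, because $Q(h,H,(H+1)K)\le2HK^ph$.

For the lower bound, apply Lemma A.6 with $m=H$ and $S=\lfloor p(1-p)h/(16HK^{1-p})\rfloor$. This choice satisfies (12) and gives $Sm^2K\ge c_pHK^ph$. ∎
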